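# User-Level Pan-Privacy and Continual Observation Can Be Incompatible

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming algorithm may be required to keep its memory differentially private (*pan-privacy*), or to publish a private estimate at every step (*continual observation*). We show that, for user-level privacy, a statistic can be easy under each requirement and intractable under both.

We construct an explicit statistic of $n$ users, with values in $[-1,1]$, that can be estimated under either requirement with pure differential privacy and error $\mathrm{polylog}(n)/n$. No promise on the input is needed. Every purely private algorithm meeting both requirements has error at least $1-1/n$, essentially that of always answering 0. No statistic has a gap larger than $2n$, so the example is optimal up to logarithmic factors. A second statistic gives a gap of $\sqrt n/\mathrm{polylog}(n)$ for $(\varepsilon,\delta)$-privacy with $\delta=n^{-2}$. Throughout, $\varepsilon\le1$ is fixed and $n$ is large.

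## 1. INTRODUCTION

Differential privacy [12] limits what an observer can learn about any one participant in a computation. When the data arrive over time, two observers are of interest. One reads the estimates that the system keeps publishing. The other obtains the system's memory, perhaps by court order. Dwork, Naor, Pitassi and Rothblum [13] introduced privacy under continual observation to deal with the first, and studied it together with pan-privacy [14], which deals with the second.

Consider a health agency that tracks some indicator. One of its engineers can publish the indicator daily, privately and accurately, provided the raw reports are kept on file. Another can keep the files private, provided the indicator is requested only once, on a day not known in advance. Can the agency have both protections? For counting it can [13], and the general transformation of [13] aims to provide both for any statistic that changes substantially only a few times. We show that in general it cannot.

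**The Cost of Each Requirement.** Either requirement can be expensive alone. Modular incidence counting has an accurate one-shot pan-private algorithm, but no accurate user-level private continual one [13]. Jain, Raskhodnikova, Sivakumar and Smith [19] prove polynomial costs for continual observation even at the event level. Lower bounds for one-shot pan-privacy appear in [20, 21, 1, 6]. Each of these results locates the difficulty in one of the two requirements. To our knowledge, it was open whether their conjunction ever costs polynomially more than the harder of the two.

**Other Constraints on Continual Algorithms.** Two recent results are closest to ours. Epasto, Lyu and Manurangsi [17] show that user-level continual release can need polynomial memory, for problems that include a promise version of distinct counting. Their hard streams, like ours, contain a small set of users on whom the algorithm must not rely too often. Cohen et al. [8] show that adding retroactivity to continual privacy can raise the error from polylogarithmic to polynomial. Neither result applies to pan-private algorithms, which may use unlimited memory and need not be retroactive.

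## 2. OVERVIEW OF OUR RESULTS

We construct two statistics, $f$ and $h$, with values in $[-1,1]$ and time horizon at most $n^3$. They are designed for the separation and do not come from an application. Their errors under user-level privacy are as follows.

| Requirement | $f$, with $\delta=0$ | $h$, with $\delta=n^{-2}$ |
|---|---|---|
| Continual observation | $O(\log^6 n/n)$ | $O(\log^3 n/\sqrt n)$ |
| One-shot pan-privacy | $O(\log^7 n/n)$ | $O(\log^{3/2} n/\sqrt n)$ |
| Both | at least $1-1/n$ | at least $1/6$ |

Pan-privacy here is against a single intrusion. The lower bounds hold even if the intruder never sees the outputs and the reader of the outputs never sees the memory.

**The Idea.** In each of many phases, users called *witnesses* send a string $a$ and then a string $b$. The statistic reports $(-1)^{\langle a,b\rangle}$. A trusted curator can compute this, but a private memory cannot hold $a$ until $b$ arrives. A smaller group of users, the *relays*, sends an advance copy of $b$ interleaved with $a$. With this copy, a private memory suffices. However, there are too few relays to support many published answers. So private memory forces an algorithm to rely on the relays, and private outputs forbid it.

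The main work is to define the statistic on all streams, including those on which users disagree or the copy is wrong, so that both algorithms remain private and accurate.

**Optimality and Monotone Statistics.** The error under both requirements is never more than $2n$ times the one-shot error, so the gap for $f$ is nearly the largest possible. A monotone variant of $f$ shows that, under pure privacy, the conjunction can raise an error of $\alpha$ to about $\sqrt\alpha$ (Section 4.4).

## 3. DEFINITIONS AND TOOLS

### 3.1 The Model

A stream is a sequence of at most $T$ symbols from $[n]\cup\{\bot\}$, where $\bot$ means that nothing happened. As in [13], two streams are *adjacent* if one results from the other by replacing some occurrences of one symbol by a second symbol. A random variable $V$ depending on the stream is *$(\varepsilon,\delta)$-private* if
$$\Pr[V(S)\in E]\le e^{\varepsilon}\Pr[V(S')\in E]+\delta$$
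for all adjacent $S,S'$ and all events $E$. We omit $\delta$ when it is 0.

An algorithm knows the time. In each atomic step it computes a new state from the old state, the current symbol and fresh coins. The state contains everything that the algorithm retains.

- A *one-shot* algorithm gives a single output when the stream ends, which may happen after any step. It is *pan-private* if the state at any one fixed time and the output are jointly private.
- A *continual* algorithm gives an output at every step. It is *private* if its output sequence is private.

An algorithm has *error $\alpha$* for a statistic if, on every stream, with probability at least $1-1/n$, each of its outputs is within $\alpha$ of the statistic of the prefix read so far.

DEFINITION 3.1. *A continual algorithm is* weakly $(\varepsilon,\delta)$-pan-private *if its output sequence is $(\varepsilon,\delta)$-private and, separately, its state at each fixed time is $(\varepsilon,\delta)$-private.*

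Pan-privacy under continual observation [13] requires joint privacy of the state and the outputs, so it implies this property.

**Conventions.** We fix $\varepsilon\in(0,1]$ and take $n$ sufficiently large. Hidden constants may depend on $\varepsilon$. Logarithms are binary unless a base is shown, and $\mathrm{sgn}(0)=1$.

In our constructions each step has a predetermined *owner*. The owner *sends* the bit 1 if the symbol at that step is her identifier, and sends 0 otherwise. Our statistics and algorithms depend only on these bits. Adjacent streams differ in the bits of at most two users. For upper bounds it therefore suffices to prove privacy loss $O(\varepsilon)$ under an arbitrary change to one user's bits, and then rescale $\varepsilon$.

In our lower bounds every symbol is the owner or $\bot$. *Erasing* any of one user's occurrences, that is, replacing them by $\bot$, gives an adjacent stream.

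### 3.2 Tools

We use the Laplace mechanism, composition and group privacy [12, 15], and two further standard results.

THEOREM 3.2 (Counter [13, 5]). *Let $D=1+\lfloor\log k\rfloor$. The prefix sums of a real sequence of length $k$ and $\ell_1$-sensitivity $\Gamma$ can be published online with $\varepsilon$-privacy. The noise in each is a sum of at most $D$ independent $\mathrm{Lap}(\Gamma D/\varepsilon)$ variables.*

This version follows by adding such noise to the sum over each dyadic interval.

THEOREM 3.3 (Threshold test [15, Theorem 3.23]). *Add $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold, and independent $\mathrm{Lap}(4/\varepsilon)$ noise to each of a sequence of queries of sensitivity 1. The index of the first noisy query that reaches the noisy threshold is $\varepsilon$-private.*

Both lower bounds rest on the next lemma. It is a form of the extractor property of the inner product [7]. Related arguments were applied to privacy in [20, 6].

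LEMMA 3.4. *Let $a$ be uniform in $\mathbb F_2^d$, let $b$ be independent and uniform in $\mathbb F_2^d\setminus\{0\}$, and put $\chi=(-1)^{\langle a,b\rangle}$. Given $a$ and $b$, draw $s$ from a distribution $\mu_a$. Suppose some distribution $\nu$ satisfies $\mu_a(E)\le C\nu(E)+\delta$ for all $a$ and $E$. Then for every function $H$ with values in $[-1,1]$,*
$$|\mathbb E[\chi H(s,b)]|\le\delta+\sqrt{2C/2^d}.$$

PROOF. Let $q_a$ be the density of the measure $\min(\mu_a,C\nu)$ with respect to $\nu$. Then $0\le q_a\le C$ and $1-\delta\le\int q_a\,d\nu\le1$. Hence
$$|\mathbb E[\chi H]|\le\delta+\int\mathbb E_b\big|\mathbb E_a[\chi q_a(s)]\big|\,d\nu(s).$$
By Parseval's identity,
$$\sum_{b\neq0}\big(\mathbb E_a[\chi q_a(s)]\big)^2\le\mathbb E_a[q_a(s)^2]\le C\,\mathbb E_a[q_a(s)].$$
By Cauchy–Schwarz, the integral is at most $\sqrt{C/(2^d-1)}$. □

## 4. AN OPTIMAL SEPARATION FOR PURE PRIVACY

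Designate $\ell=\lfloor n/\log^2n\rfloor$ users as relays and the rest as witnesses. In a *vote* by one of these two groups, each member sends one bit. The *tally* of the vote is
$$x=1-2\cdot(\text{fraction of 1's})\in[-1,1].$$
Its *outcome* is 1 if $x<0$, and 0 otherwise. The vote is *close* if $|x|\le1/2$. One user changes any tally by at most $\Delta=2/\ell$.

Let $d=2n$. There are $k=36\ell$ phases, each consisting of $3d$ votes with outcomes
$$a_1,c_1,\ a_2,c_2,\ \dots,\ a_d,c_d,\quad b_1,\dots,b_d.$$
The relays vote on the $c_i$, and the witnesses vote on the $a_i$ and $b_i$. There are $3dk\le n^2$ votes in all, so $T\le n^3$.

For phase $j$, define $\sigma_j=(-1)^{\langle a,b\rangle}$ and
$$\pi_j=\min\Big\{1,\ \mathbf 1[c\ne b]+\sum_x n^{3-6|x|}\Big\},\qquad K_j=\min\{1,\pi_1+\dots+\pi_j\},$$
where the sum is over the tallies of the phase. The statistic is
$$f=\sigma_j(1-K_j)\ \text{ at the end of phase } j,\qquad f=0\ \text{ at all other times.}$$

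Thus a close vote or a wrong copy makes $f$ zero permanently, while a unanimous vote adds only $n^{-3}$ to the penalty. Because the penalty is exponential in the tallies, one user changes it only by a small factor. This bounds her influence summed over all phases.

LEMMA 4.1. *Let $\theta=n^{6\Delta}-1=O(\log^3n/n)$. Changing one user's bits changes $f$ by at most $\theta$ at each time. It changes the sequence of increments $(K_j-K_{j-1})_{j\le k}$ by at most $4\theta$ in $\ell_1$ norm.*

PROOF. Use primes for the changed stream. If some outcome in phase $j$ differs, that vote is close in both streams, so $\pi_j=\pi'_j=1$. Otherwise the indicator is unchanged, and each term of the sum changes by a factor of at most $1+\theta$. In both cases $\pi_j$ and $\pi'_j$ are within a factor $1+\theta$, and hence $|K_j-K'_j|\le\theta$. If $\sigma_j\ne\sigma'_j$ then $K_j=K'_j=1$. This proves the first claim.

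Let $J$ be the first phase with $\max(K_J,K'_J)=1$, or $k+1$ if there is none. Before $J$ the increments are the penalties, and they differ in total by at most $\theta\sum_{j<J}\pi_j\le\theta$. Suppose $J\le k$ and, by symmetry, $K_J=1$. The increments at $J$ differ by at most $2\theta$. After $J$ the increments of $K$ vanish, and those of $K'$ sum to at most $1-K'_J\le\theta$. □

### 4.1 A Continual Algorithm

THEOREM 4.2. *The statistic $f$ has an $\varepsilon$-private continual algorithm with error $O(\log^6n/n)$.*

PROOF. Run the counter on the increments of $K$, with $\Gamma=4\theta$, to obtain estimates $\tilde K_j$. Let $y_j=\sigma_j\min|x|$, where the minimum is over the witness tallies of phase $j$. Let $\tilde y_j=y_j+\mathrm{Lap}(4k/(\varepsilon n))$. Output $\mathrm{sgn}(\tilde y_j)(1-\tilde K_j)$ at the end of phase $j$, and 0 at other times.

*Accuracy.* The noise in $\tilde y_j$ has scale $O(1/\log^2n)$. With probability at least $1-1/n$, all these noise values have magnitude below $1/2$, and all counter errors are $O(\theta\log^3n)$. If $K_j<1$, no vote is close, so $|y_j|>1/2$ and the sign is correct. If $K_j=1$, the error is $|\tilde K_j-K_j|$ whatever the sign.

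*Privacy.* The counter is private by Lemma 4.1. One user changes a witness tally by at most $4/n$. If no witness outcome in phase $j$ changes, then $|y_j-y'_j|\le4/n$. If one does, with tallies $x$ and $x'$, then
$$|y_j|+|y'_j|\le|x|+|x'|=|x-x'|\le4/n.$$
So the sequence $(\tilde y_j)$ is $\varepsilon$-private as well. □

### 4.2 A One-Shot Pan-Private Algorithm

Define two operations on real numbers:
$$u\boxplus v=\tfrac16\log_n\big(n^{6u}+n^{6v}\big),\qquad u\otimes v=\mathrm{sgn}(u)\,\mathrm{sgn}(v)\min(|u|,|v|).$$
Both are associative. Both are also *nonexpansive*: moving each argument by at most $\zeta$ moves the result by at most $\zeta$. For $\boxplus$, this holds because it is monotone and commutes with adding a constant. For $\otimes$, it is clear if no argument changes sign. If $u$ and $u'$ have different signs, then $|u\otimes v|+|u'\otimes v'|\le|u-u'|$.

We evaluate long products by binary merging in the style of Bentley and Saxe [3]. A *noisy stack* for an operation $\circ$, with noise scale $\xi$, supports two actions.

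- To *insert* $v$, push $v+\mathrm{Lap}(\xi)$ with height 0. While the top two entries $u,u'$ have equal height, replace them by $(u\circ u')+\mathrm{Lap}(\xi)$, with height one greater.
- To *read* the stack, combine its entries with $\circ$ and add $\mathrm{Lap}(\xi)$.

All noise is fresh, and noise values are never stored separately. The algorithm appears in Figure 1. Stack $Z$ accumulates the penalty, stack $P$ computes $\langle a,c\rangle$, and the stacks $Q_r$ compare $c$ with $b$ by random parities.

> **Initialization.** Let $\lambda=\lceil2\log n\rceil$, $D=\lceil3\log n\rceil$, $M=(\lambda+2)D+2$ and $\xi=M\Delta/\varepsilon$. Choose independent uniform subsets $R_1,\dots,R_\lambda$ of $[k]\times[d]$. Create a $\boxplus$-stack $Z$ and $\otimes$-stacks $P,Q_1,\dots,Q_\lambda$. Insert 1 into each $Q_r$.
>
> **Processing phase $j$.** First empty $P$.
>
> 1. When a vote begins, open a register with value $\mathrm{Lap}(\xi)$. For each bit $\beta$ of the vote, add $(1-2\beta)/(\text{group size})$ to it.
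> 2. When the vote on $c_i$ ends, let $x,x'$ be the registers for $a_i,c_i$. Insert $\frac12-|x|$ and $\frac12-|x'|$ into $Z$. Insert $\max(x,x')$ into $P$. Insert $x'$ into each $Q_r$ with $(j,i)\in R_r$. Erase both registers.
> 3. When the vote on $b_i$ ends, let $x$ be its register. Insert $\frac12-|x|$ into $Z$. Insert $x$ into each $Q_r$ with $(j,i)\in R_r$. Erase the register.
>
> **Output.** Unless the stream stops at the end of a phase, output 0. Otherwise read $z,y,q_1,\dots,q_\lambda$ from $Z,P,Q_1,\dots,Q_\lambda$. If some $q_r<0$, output 0. If not, output $\mathrm{sgn}(y)\max(0,1-n^{6z})$.

**Figure 1: One-Shot Algorithm for $f$**

THEOREM 4.3. *The algorithm of Figure 1, with $\varepsilon$ rescaled by a constant, is $\varepsilon$-pan-private and has error $O(\log^7n/n)$ for $f$.*

PROOF. Each stack receives at most $n^2+1$ insertions. Between steps it therefore has at most $D$ entries, each of height at most $D$.

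*Accuracy.* Suppose the stream stops at the end of phase $j$. With probability at least $1-1/(2n)$, all of the polynomially many noise values have magnitude at most $\zeta=O(\xi\log n)$. By nonexpansiveness and induction, an entry of height $t$ is then within $(t+2)\zeta$ of its noiseless value. So every reading is within $(D+3)\zeta=O(\log^6n/n)$ of its noiseless value.

Let $U=\max(0,1-\sum_x n^{3-6|x|})$, where the sum is over all tallies so far. This is the noiseless value of $\max(0,1-n^{6z})$, which is a $(6\ln n)$-Lipschitz function of $z$. Hence the algorithm estimates $U$ to within $O(\log^7n/n)$. If $U=0$ then $f=0$, and the output is accurate whatever the signs.

If $U>0$, no vote has been close. The noiseless values of $y$ and of the $q_r$ then exceed $1/2$ in magnitude, so their signs are read correctly. The sign of $\max(x,x')$ is $(-1)^{a_ic_i}$, so $\mathrm{sgn}(y)=(-1)^{\langle a,c\rangle}$. Also, $q_r<0$ exactly when $R_r$ contains an odd number of the positions so far at which $c$ and $b$ differ.

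If there is no such position, then $f=\mathrm{sgn}(y)U$ and every $q_r$ is positive. If there is one, then $f=0$, and some $q_r$ is negative except with probability $2^{-\lambda}\le n^{-2}$.

*Pan-Privacy.* Fix an intrusion time. The state consists of the sets $R_r$ and at most $M$ real numbers: the stack entries and at most two registers. Its layout depends only on the time and the $R_r$.

Each stored number has a most recent noise term, which for a register is its initial value. That term has not entered any other stored number, because an entry is removed when it is merged and a register is erased when it is used. Condition on all coins except these terms. The state is now a fixed vector plus independent $\mathrm{Lap}(\xi)$ noise in each coordinate. By nonexpansiveness, one user changes each coordinate of that vector by at most $\Delta$. Since $\xi=M\Delta/\varepsilon$, the state is $\varepsilon$-private.

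Next fix any value of this state, and all later coins except the noise added by reading. One user's remaining bits change each of the $\lambda+2\le M$ readings by at most $\Delta$. So the output, conditioned on the state, is $\varepsilon$-private. By composition, the pair is $2\varepsilon$-private. □

### 4.3 Lower Bound for the Conjunction

THEOREM 4.4. *For every weakly 1-pan-private continual algorithm there is a stream on which, with probability at least $1-2e^{-\ell}$, its output differs from $f$ by at least $1-1/n$ at the ends of more than $k/3$ phases.*

PROOF. Independently for each phase, draw $(a,b)$ as in Lemma 3.4 and set $c=b$. Let $S$ be the stream that gives these outcomes by unanimous votes. On $S$ we have $K_k\le1/n$. So at the end of phase $j$, the statistic has sign $\sigma_j$ and magnitude at least $1-1/n$.

Let $o_j$ be the output at that time, and put $\omega_j=\sigma_j\,\mathrm{sgn}(o_j)$. The error is at least $1-1/n$ whenever $\omega_j=-1$.

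First run the algorithm on the stream $S^\circ$ obtained from $S$ by erasing all the relays. We claim that for every nonempty $J\subseteq[k]$,
$$\Big|\mathbb E\prod_{i\in J}\omega_i\Big|\le2^{-k}.\tag{1}$$

Let $j=\min J$, and condition on the strings of all other phases. Let $s$ be the state just before the vote on $b_1$ in phase $j$. With the relays erased, the prefix read so far depends on $a$ but not on $b$. Write $\mu_a$ for the law of $s$. Erasing the witnesses from this phase one at a time gives $\mu_a\le e^n\mu_0$.

Every $o_i$ with $i\in J$ is produced after $s$. So the conditional expectation of the product has the form $\mathbb E[\sigma_jH(s,b)]$ with $|H|\le1$. Lemma 3.4 bounds its magnitude by $\sqrt{2e^n/4^n}$, which is at most $2^{-k}$ because $k=o(n)$. This proves (1).

By Fourier inversion, (1) implies that $(\omega_1,\dots,\omega_k)$ takes each value with probability at most $2\cdot2^{-k}$. Let $E$ be the event that at least $2k/3$ of the $\omega_j$ equal 1. Hoeffding's inequality for uniform signs gives
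$$\Pr_{S^\circ}[E]\le2e^{-k/18}=2e^{-2\ell}.$$

Once all the strings are fixed, $E$ is an event about the outputs, and $S$ is within $\ell$ adjacency steps of $S^\circ$. Privacy of the outputs gives $\Pr_S[E]\le e^{\ell}\cdot2e^{-2\ell}=2e^{-\ell}$. This bound is an average over the strings, so it holds for some fixed choice of them. □

### 4.4 Optimality and Monotone Statistics

CLAIM 4.5. *If a statistic of $n\ge5$ users has a one-shot algorithm with $(1,1/n)$-private output and error $\alpha$, then it has a continual algorithm that ignores its input and has error $2n\alpha$.*

PROOF. On adjacent streams the statistic differs by at most $2\alpha$. Otherwise the two sets of accurate answers would be disjoint, and privacy would give $1-1/n\le(e+1)/n$, which is false. Every stream is within $n$ erasures of the all-$\bot$ stream. So it suffices to output the statistic of the all-$\bot$ stream of the current length. □

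An algorithm that ignores its input is pan-private. Hence the gap of $\Omega(n/\log^7n)$ for $f$ can be improved by at most a polylogarithmic factor.

COROLLARY 4.6. *There is a nondecreasing statistic with values in $[0,1]$ and sensitivity $O(\log^5n/n^2)$ that has an $\varepsilon$-private continual algorithm and an $\varepsilon$-pan-private one-shot algorithm, each with error $O(\log^9n/n^2)$. Every weakly 1-pan-private continual algorithm for it has error $\Omega(\log^2n/n)$.*

PROOF. Take the value $(2j+f)/(2k+1)$ at the end of phase $j$. At any other time, with $j$ phases complete, take $(2j+1)/(2k+1)$. This is nondecreasing because $|f|\le1$. At each time it is a known constant plus $f/(2k+1)$, so Lemma 4.1 and Theorems 4.2–4.4 apply after scaling. □

For monotone statistics in $[0,1]$ with sensitivity $\rho$, the bound in [13, Theorem 5.2] adds error about $\sqrt\rho$, up to logarithmic factors. Lower bounds such as those of [19] show that continual observation alone can force such a loss. Corollary 4.6 shows that, under pure pan-privacy, the loss remains even for statistics whose continual error is about $\rho$.

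REMARK 4.7. None of our proofs uses that theorem. Its pan-privacy clause needs an extra hypothesis if sensitivity is measured with the coins fixed, as in its proof. Consider a one-shot algorithm that stores a random bit $r$, and answers $r$ on streams of length 1. At step 2 it replaces $r$ by $r\oplus\beta$, where $\beta$ is the second input bit, and from then on it answers 0. This algorithm is 0-pan-private, and with its coins fixed its answers do not depend on the input. Yet with small $\rho$ and a small threshold, the transformed algorithm publishes a good approximation to $r$. An intrusion after step 2 then reveals $\beta$.

## 5. A SEPARATION FOR APPROXIMATE PRIVACY

Approximate privacy allows the outcomes of unanimous votes to be stored and published, so we need a different statistic. We give each relay her own small group of witnesses.

Let $m=\lceil\log^2n\rceil$, $L=\lfloor n/(m+1)\rfloor$, $k=400L^2$ and $d=\lceil5\log n\rceil$. Form $L$ disjoint *teams*, each with one relay and $m$ witnesses. In each of $k$ phases, every witness in turn has an *exchange* with her relay, consisting of the bits
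$$z_1,c_1,\ \dots,\ z_d,c_d,\ z_{d+1},\quad b_1,\dots,b_d.$$
The relay sends the $c_i$ and the witness sends the rest. Again $T\le n^3$.

Put $a_i=z_1\oplus\dots\oplus z_i$ and $a=(a_1,\dots,a_d)$. The *sign* of the exchange is $(-1)^{\langle a,b\rangle}$, which depends only on the witness's bits. The exchange is *valid* if $c=b$ and $a_{d+1}=0$. Every pair $(a,b)$ corresponds to exactly one valid exchange.

Team $g$ is *sound* at phase $j$ if, in each phase up to $j$, its $m$ exchanges are valid and share a common sign. Write $\sigma_{g,j}$ for the common sign in phase $j$. At the end of phase $j$ define
$$h=\frac1L\sum_{g\text{ sound at }j}\sigma_{g,j},$$
and let $h=0$ at other times.

### 5.1 The Two Algorithms

THEOREM 5.1. *The statistic $h$ has an $(\varepsilon,n^{-\omega(1)})$-private continual algorithm with error $O(\log^3n/\sqrt n)$.*

PROOF. For each team we run two procedures with independent coins.

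The first is the counter, with $\Gamma=2$, on the sequence that is 1 at the team's first unsound phase and 0 elsewhere. One minus its output is an estimate $\tilde w_{g,j}$ of the soundness indicator $w_{g,j}$.

The second releases majorities while they are stable, following [11, 2]. It runs the threshold test with threshold $m/4$. The query in phase $j$ is the number of the team's signs that are in the minority. Let $\tau_{g,j}=0$ if the test has fired in some phase up to $j$. Otherwise let $\tau_{g,j}$ be the majority sign, with ties going to $+1$.

At the end of phase $j$, output $\frac1L\sum_g\tilde w_{g,j}\tau_{g,j}$. At other times output 0.

*Accuracy.* The queries of a sound team are 0. So, except with probability $Lk\,e^{-\Omega(m)}=n^{-\omega(1)}$, no test fires while its team is sound. The error is then
$$\frac1L\sum_g(\tilde w_{g,j}-w_{g,j})\tau_{g,j}.$$
Given the $\tau_{g,j}$, the sum consists of $O(L\log n)$ independent Laplace variables of scale $O(\log n)$, with coefficients in $\{-1,0,1\}$. By Bernstein's inequality and a union bound, it is $O(\sqrt L\log^2n)$ in all phases with probability at least $1-1/(2n)$.

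*Privacy.* A user affects only her own team, and that team's counter is $\varepsilon$-private. Her effect on each query is at most 1, so the firing time is also $\varepsilon$-private.

Consider two streams differing in her bits. If the majorities always agree, then $(\tau_{g,j})_j$ is the same function of the firing time on both. Otherwise let $J$ be the first phase in which they differ. The query there is at least $m/2-1$ on both streams, so the test fires by phase $J$ except with probability $e^{-\Omega(m)}$. When it does, $(\tau_{g,j})_j$ is again the same function of the firing time on both streams. So this sequence is $(\varepsilon,e^{-\Omega(m)})$-private. □

THEOREM 5.2. *The statistic $h$ has an $\varepsilon$-pan-private one-shot algorithm with error $O(\log^{3/2}n/\sqrt n)$.*

PROOF. We use nearly uniform registers updated by permutations, in the spirit of the modular counters of [14]. Let $\gamma=\varepsilon/8$. A *register* holds a pair $(u,v)\in\mathbb F_2^2$. With probability $\gamma$ it is initialized to $(0,0)$, and otherwise it is initialized uniformly. It processes an exchange using coefficients $\kappa,r_0,\dots,r_d\in\mathbb F_2$:

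- On $z_i$, add $z_i$ to $u$.
- On $c_i$, add $c_i(\kappa u+r_i)$ to $v$.
- On $b_i$, add $r_ib_i$ to $v$.
- At the end of the exchange, add $r_0u$ to $v$.

Each update permutes $\mathbb F_2^2$. So, given the coefficients, the register is always a mixture of the uniform distribution, with weight $1-\gamma$, and its *ideal value*, the one reached from $(0,0)$.

Each team has two independently initialized registers. The *check register* processes all of the team's exchanges. Its coefficients $r_i$ are independent and uniform. Its $m$ coefficients $\kappa$ in each phase form an independent uniform vector of even weight. The *sign register* is initialized afresh in each phase. It processes only the team's first exchange of that phase, with $\kappa=1$ and all $r_i=0$.

If the stream stops at the end of a phase, let $v,v'$ be the second coordinates of team $g$'s registers, and put $Y_g=(-1)^{v+v'}/\gamma^2$. Output
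$$\frac1L\sum_gY_g+\mathrm{Lap}\big(2/(\varepsilon\gamma^2L)\big).$$
Otherwise output 0.

*Accuracy.* The ideal $v$ of the check register is a linear form in its coefficients. For $i\ge1$, the multiplier of $r_i$ is $c_i+b_i$. The multiplier of $r_0$ is the sum of $a_{d+1}$ over the team's exchanges up to that one. These multipliers all vanish exactly when every exchange is valid.

In that case $u$ starts each exchange at 0, so the multiplier of $\kappa$ is $\langle a,b\rangle$. The form then vanishes on all even-weight choices exactly when the signs agree within each phase. Thus the ideal $v$ is 0 for a sound team and uniform for any other.

The ideal $v'$ is $\langle a,c\rangle$. It follows that $\mathbb EY_g$ is $\sigma_{g,j}$ for a sound team and 0 otherwise. The $Y_g$ are independent and bounded by $\gamma^{-2}$. Hoeffding's inequality gives error $O(\sqrt{\log n/L})$, which also dominates the final noise.

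*Pan-Privacy.* The coefficients do not depend on the input. Given them, the registers are independent, and one user affects only two. Each register takes each value with probability between $(1-\gamma)/4$ and $(1-\gamma)/4+\gamma$, a ratio of at most $e^\varepsilon$. So the state is $2\varepsilon$-private.

Given the state and all later initializations, one user changes only one $Y_g$. So the output, conditioned on the state, is $\varepsilon$-private. Composition completes the proof. □

### 5.2 Lower Bound for the Conjunction

THEOREM 5.3. *For every weakly $(1,n^{-2})$-pan-private continual algorithm there are a stream and a time at which its output differs from $h$ by more than $1/6$ with probability at least $1/48$.*

PROOF. We use the fingerprinting method [4, 16]. Accuracy forces the outputs to correlate with the signs of some team. We show that erasing that team's relay destroys the correlation, although its witnesses still send the same signs.

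Independently for each phase $j$, draw $p_j$ uniformly from $[-1,1]$, and then draw independent signs $\sigma_{1,j},\dots,\sigma_{L,j}$ with mean $p_j$. Make every exchange of team $g$ in phase $j$ valid, with $(a,b)$ drawn independently as in Lemma 3.4, conditioned on $\chi=\sigma_{g,j}$. All teams are sound, so at the end of phase $j$ the statistic is $\bar\sigma_j=\frac1L\sum_g\sigma_{g,j}$.

Let $o_j$ be the output at that time, clipped to $[-1,1]$. Clipping cannot increase the error. Define
$$Z_g=\sum_{j=1}^k o_j(\sigma_{g,j}-p_j),\qquad \bar\alpha=\frac1k\sum_{j=1}^k\mathbb E|o_j-\bar\sigma_j|.$$

*Accuracy Forces Correlation.* Fix $j$ and let $G(p)=\mathbb E[o_j\mid p_j=p]$. The output depends on $p_j$ only through the signs of phase $j$, which have probability $\prod_g(1+\sigma_{g,j}p)/2$. Differentiating gives
$$(1-p^2)G'(p)=\mathbb E\Big[o_j\sum_g(\sigma_{g,j}-p)\ \Big|\ p_j=p\Big].$$
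Average over $p$ and integrate by parts. Since $\mathbb E[p_j\bar\sigma_j]=1/3$, we get
$$\mathbb E\Big[o_j\sum_g(\sigma_{g,j}-p_j)\Big]=2\,\mathbb E[p_jo_j]\ge\tfrac23-2\,\mathbb E|o_j-\bar\sigma_j|.$$
Summing over $j$,
$$\sum_g\mathbb EZ_g\ge k\big(\tfrac23-2\bar\alpha\big).\tag{2}$$

*Privacy Limits Correlation.* Fix $g$. Let $Z_g^\circ$ be the same score, computed from the outputs on the stream with team $g$'s relay erased. We bound $\mathbb E[(Z_g^\circ)^2]$. Each diagonal term in its expansion is at most $\mathbb E(\sigma_{g,j}-p_j)^2\le1$.

For a cross term with $i<j$, condition on all the $p$'s and on all exchanges except those of team $g$ in phase $i$. This fixes $\sigma_{g,j}$. Let $A_\pm$ be the expectation of $o_io_j$ given, in addition, that $\sigma_{g,i}=\pm1$.

To compare $A_+$ with $A_-$, switch the signs of the $m$ remaining exchanges one at a time. For a single switch, fix the other $m-1$ exchanges, and let $s$ be the state just after $z_{d+1}$ in the exchange being switched. The relay is erased, so the law of $s$ depends on $a$ but not on $b$. Erasing the witness from this exchange gives a distribution $\nu$ as in Lemma 3.4, with $C=e$ and $\delta=n^{-2}$.

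Both $o_i$ and $o_j$ are produced after $s$, so we may take $H(s,b)=\mathbb E[o_io_j\mid s,b]$. In the lemma $\chi$ is a uniform sign. Hence the switch changes the expectation by at most
$$2|\mathbb E[\chi H]|\le2\big(n^{-2}+\sqrt{2e/n^5}\big)\le4/n^2.$$
Therefore $|A_+-A_-|\le4m/n^2$, and the conditional cross term has magnitude
$$|\sigma_{g,j}-p_j|\cdot\frac{1-p_i^2}{2}\cdot|A_+-A_-|\le\frac{4m}{n^2}\le\frac2k.$$
The last step uses $k\le400n^2/m^2$ and $m\ge800$. It follows that $\mathbb E[(Z_g^\circ)^2]\le3k$.

For fixed $p$'s and exchanges, $|Z_g|$ is a function of the outputs with values in $[0,2k]$. Erasing the relay is one adjacency step, so privacy of the outputs gives
$$\mathbb EZ_g\le e\,\mathbb E|Z_g^\circ|+2k/n^2\le e\sqrt{3k}+1\le5\sqrt k.$$
Thus $\sum_g\mathbb EZ_g\le5L\sqrt k=k/4$, and (2) gives $\bar\alpha\ge5/24$.

Some fixed stream and phase therefore have expected clipped error at least $5/24$. The clipped error is at most 2, so it exceeds $1/6$ with probability at least $(5/24-1/6)/2=1/48$. □

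By Claim 4.5, the largest possible gap for $\delta=n^{-2}$ lies between $\Omega(\sqrt n/\log^3n)$ and $2n$. We do not know its order. Both of our constructions need relays who return in many phases, so whether such a separation exists for event-level privacy (see [9, 10] for background on that setting) also remains open.
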